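# Chaining Truthful Mechanisms: The Price of Incentives in Online Nonparametric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who observes a context, runs a truthful mechanism against adversarial bids, and competes with policies that map contexts to affine maximizers (weighted VCG mechanisms with reserve prices). We determine the minimax regret, up to logarithmic factors, for every function class from which the weights and reserves may be drawn. The answer is the known formula for online regression with the scale factor $r$ replaced by $\sqrt r$. For Lipschitz policies on $[0,1]^d$, the minimax regret is $\tilde\Theta(\sqrt T)$ if $d=1$ and $\Theta(T^{1-1/(2d)})$ if $d\ge2$, so incentives double the dimension. The same rates govern the pricing of two or more divisible goods, while single-parameter bidders are strictly easier when $d\ge 2$. Our upper bounds come from an explicit chaining algorithm that pays for its own variance by shrinking the mechanism toward VCG by a heavy-tailed random amount.

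**Keywords:** online learning, nonparametric, chaining, mechanism design.

## 1. Introduction

In contextual online learning, a learner repeatedly observes a context, picks an action, and collects a payoff chosen by an adversary. Its regret is measured against the best map from contexts to actions in a reference class of policies. For Lipschitz payoffs, the dependence of the regret on this class is well understood. Rakhlin et al. (2015) expressed it through the sequential fat-shattering dimension. Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz (2017) then gave an explicit algorithm, a tree of exponential-weights learners called HierHedge, with the optimal rate $\tilde O(T^{1-1/d})$ against Lipschitz policies on $[0,1]^d$, $d\ge2$.

Payoffs that depend on the choices of other agents are rarely Lipschitz, since a tiny change in a price can change what is sold. Cesa-Bianchi et al. met this difficulty in their motivating application, the reserve price of a second-price auction. Their chaining did not apply to it, and they obtained $\tilde O(T^{(d+1)/(d+2)})$ from a flat covering. That problem is at least *semi-Lipschitz*: an error of $r$ in the reserve is repaired by lowering the reserve by $r$.

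With several goods or asymmetric bidders, the place of the second-price auction is taken by *affine maximizers*. These mechanisms weight the bidders, put a reserve on each outcome, and select the outcome with the best score. By a theorem of Roberts (1979), they give the only deterministic truthful outcome rules when valuations are unrestricted and at least three outcomes can be selected. For them the cheap repair is no longer available. A near tie between two outcomes can cost revenue in either direction, depending on bids that the seller has not yet seen. We ask how much this costs in regret.

**Our contributions.** Let each weight and reserve be a function of the context drawn from an arbitrary class $\mathcal G$, with sequential fat-shattering dimension $\mathrm{fat}_r$. With at least two bidders and $K\ge3$ outcomes, we show that the minimax regret is
$$\sup_{0<r\le1}\sqrt{r\,T\min\{T,\;K(1+\mathrm{fat}_r)\}}$$
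up to logarithmic factors (Theorem 7). For Lipschitz policies with $d\ge2$ the upper and lower bounds match up to constants, and the algorithm runs in time polynomial in $T$. The same formula holds for posted prices on $K\ge2$ divisible goods. We also determine the minimax regret for single-parameter bidders, where Roberts' theorem does not bind and the seller gains by using other mechanisms. Table 1 compares these results with regression.

| Problem | Any class $\mathcal G$ | Lipschitz, $d\ge2$ | Linear, Hilbert ball |
|---|---|---|---|
| Absolute loss (Rakhlin et al., 2015) | $\sup_r\sqrt{r^2T\min\{T,\mathrm{fat}_r\}}$ | $T^{1-1/d}$ | $T^{1/2}$ |
| Single-parameter bidders | $\sup_r\sqrt{rT\min\{rT,1+\mathrm{fat}_r\}}$ | $T^{1-1/(d+1)}$ | $T^{2/3}$ |
| Multi-parameter bidders, or several goods | $\sup_r\sqrt{rT\min\{T,K(1+\mathrm{fat}_r)\}}$ | $T^{1-1/(2d)}$ | $T^{3/4}$ |

*Table 1: Minimax regret up to logarithmic factors. The last two rows are proved in this paper.*

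The obstacle to chaining is that neighbors in a covering tree can earn very different revenues, so the learners at the nodes face a large variance. We show that whenever this variance is large, moving the mechanism toward plain VCG raises its revenue. One random move with a heavy-tailed length recovers the variance of all levels at once. The lower bound hides a single near tie among rounds in which any such move is costly.

**Setting and main definitions.** There are $n$ bidders and a set $\mathcal A$ of $K$ outcomes. A *profile* consists of valuations $v_i:\mathcal A\to[0,1]$ whose *welfare* $V=\sum_iv_i$ is at most $1$. We consider two models.

* *Multi-parameter bidders* may bid any function in $\mathbb R^{\mathcal A}$.
* A *single-parameter bidder* $i$ has a known set $\emptyset\ne\mathcal A_i\subsetneq\mathcal A$ of winning outcomes. His valuations and bids have the form $b_i\mathbb I_{\mathcal A_i}$ with $b_i\ge0$.

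A mechanism maps bids deterministically to an outcome and payments. It is *truthful* if honest bidding is dominant on the whole bid space, and an honest bidder with a nonnegative valuation never pays more than his value for the outcome.

Fix $\kappa\in(0,1/2]$ and let $\mathcal Y=[\kappa,1]^n\times[0,1]^{\mathcal A}$, with the sup norm. For $y=(w,c)\in\mathcal Y$, define the score, the gap, and the utility of bidder $i$ by
$$s_y(a)=\sum_iw_iv_i(a)-c(a),\qquad \Gamma_y(a)=\max s_y-s_y(a),\qquad u_i(y)=\frac{\max s_y-\max(s_y-w_iv_i)}{w_i}.$$
The affine maximizer $y$ selects an outcome $a$ with $\Gamma_y(a)=0$, breaking ties toward larger welfare, and charges $v_i(a)-u_i(y)$ to bidder $i$. It is truthful, and $0\le u_i(y)\le v_i(a)$. With $U=\sum_iu_i$, its revenue is
$$\mathrm{rev}(y)=V(a)-U(y)\in[0,1].$$
Plain VCG is the point $y_0=(\mathbf 1,\mathbf 0)$. Second-price auctions with a reserve are another special case.

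Changing $y$ to $y'$ moves each score by at most $2\|y-y'\|$. Hence it moves $w_iu_i$ by at most $4\|y-y'\|$, and $u_i$ by at most $5\|y-y'\|/\kappa$. With $L=5n/\kappa$,
$$|\Gamma_y(a)-\Gamma_{y'}(a)|\le4\|y-y'\|,\qquad |U(y)-U(y')|\le L\|y-y'\|.\tag{1}$$
All the discontinuity is therefore in the welfare term.

A sequence of contexts $x_t\in\mathcal X$ and profiles is fixed in advance. In round $t=1,\dots,T$:

1. The seller observes $x_t$.
2. She selects a truthful mechanism, possibly at random.
3. The bidders bid their valuations. The seller collects the payments and observes the bids.

The regret against $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ is
$$\mathrm{Reg}_T(\mathcal F)=\sup_{f\in\mathcal F}\sum_{t=1}^T\mathrm{rev}_t(f(x_t))-\mathbb E[\text{total payments}],$$
and $\mathrm{Reg}^*_T(\mathcal F)$ is its minimax value.

An *expert* is a map from finite context sequences to $\mathcal Y$. A set of experts is an *$r$-cover* of $\mathcal F$ if, for all $f\in\mathcal F$ and $x_1,\dots,x_T$, it contains an $E$ with $\|E(x_1,\dots,x_t)-f(x_t)\|\le r$ for every $t$. The smallest size of such a cover, $\mathcal N_T(\mathcal F,r)$, is finite and at most the sup-norm covering number. We use the same notation for classes of $[0,1]$-valued functions.

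**Organization of the paper.** Section 2 discusses earlier work. Section 3 introduces the algorithm for single-parameter bidders, Section 4 treats multi-parameter bidders, and Section 5 shows that both bounds are tight. Proofs are in the appendices.

## 2. Related Work

Chaining is due to Dudley (1967), and Gaillard and Gerchinovitz (2015) made it algorithmic for online regression. From Cesa-Bianchi et al. (2017) we take the tree of learners, its efficient version on nested cubes, and the idea of passing variance terms up to the root. They do the last step with penalties. We use nested log-sum-exp scores, in the style of Martin et al. (2022). Recent work on chaining under limited feedback includes Eldowa and Gaillard (2026).

The closest work on discontinuous payoffs is by Han et al. (2020), who obtain regret $O(\sqrt T\ln T)$ against one-dimensional Lipschitz bidding policies in first-price auctions. They exploit semi-Lipschitzness by giving each node a "good expert", and our warmup is a version of that idea.

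Affine maximizers are a standard search space in automated mechanism design (Sandholm and Likhodedov, 2015), also with contexts (Duan et al., 2023). Balcan et al. (2016) bound their sample complexity for i.i.d. bids. Online results for auction design cover specific parametric families (Dudík et al., 2017) or assume that the discontinuities are dispersed (Balcan et al., 2018). We know of no earlier minimax rate for contextual affine maximizers under adversarial bids.

Discounting all prices to repair a small error is an argument attributed to Nisan (see Balcan et al., 2008). Dughmi et al. (2014) point out its quadratic loss in accuracy, and Hart and Nisan (2025) study the resulting continuity of revenue. A similar perturbation is used for contracts by Zhu et al. (2023); see Ai et al. (2026) for sharp noncontextual rates there. Lemma 2 adapts this argument to weighted bidders. The new ingredients are the variance inequality of Lemma 3 and the lower bound construction.

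## 3. Warmup: Single-Parameter Bidders

We first describe the algorithm used throughout. Let $r_j=4^{-j}/(4L)$, and fix numbers
$$1\le H_0\le H_1\le\cdots\qquad\text{with}\qquad H_j\ge\ln\mathcal N_T(\mathcal F,r_{j+1}).$$
We build a tree of depth $M$. A node $z$ at depth $j$ is a sequence $(E_1,\dots,E_j)$, where $E_i$ belongs to a fixed smallest $r_i$-cover. Each node other than the root has an action $y_t(z)\in\mathcal Y$. At depth $1$, it is the prediction of $E_1$. At depth $j+1$, it is the prediction of $E_{j+1}$, clipped coordinatewise to within $r_j$ of the parent's action. The tree has two properties.

* **(T1)** Leaves $z,z'$ below a common node of depth $j\ge1$ satisfy $L\|y_t(z)-y_t(z')\|\le4^{-j}$.
* **(T2)** For every $f\in\mathcal F$ and every context sequence, some leaf $z$ satisfies $L\|y_t(z)-f(x_t)\|\le4^{-M}$ for all $t$.

Property (T1) holds because $2\sum_{i\ge j}r_i\le4r_j$. For (T2), choose experts that cover $f$ and use induction on the depth: clipping to an interval that contains the target does not increase the error.

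The algorithm also takes a surrogate revenue $R(y)\in[0,1]$, computed from the bids, and truthful mechanisms $\mathcal M_0(y),\dots,\mathcal M_M(y)$.

> **Algorithm 1: HierNudge**
>
> **Input:** learning rates $\eta_0,\dots,\eta_{M-1}$ and a distribution $\pi$ on $\{0,\dots,M\}$.
>
> **Initialization:** $q_1(z,\cdot)$ is uniform over the children of each internal node $z$.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$. Walk down from the root according to $q_t$, reaching a leaf with action $y$.
> 2. Draw $k\sim\pi$ independently and run $\mathcal M_k(y)$.
> 3. Observe the bids. Set $\Phi_t(z)=R_t(y_t(z))$ at every leaf $z$.
> 4. For $j=M-1,\dots,0$ and every node $z$ at depth $j$, set
> $$\Phi_t(z)=\frac1{\eta_j}\ln\sum_{z'}q_t(z,z')e^{\eta_j\Phi_t(z')},\qquad q_{t+1}(z,z')=q_t(z,z')\,e^{\eta_j(\Phi_t(z')-\Phi_t(z))}.$$

When $M=0$ we simply run VCG, and the regret is at most $T$.

For single-parameter bidders, let $\mathcal M_k(y)$ select the outcome of largest welfare among those with $\Gamma_y(a)\le8\cdot4^{-k}/L$. Call this welfare $\widetilde W_k(y)$. The rule is monotone in each bid, so charging each winner his critical bid makes it truthful (Myerson, 1981). We take $R=\widetilde W_M-U$.

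**Theorem 1.** *Let $\eta_j=2^j\sqrt{H_j/T}$, let $M$ be the first index with $\eta_M>1$, and let $\pi_j=\eta_j/2$ for $j<M$, with the remaining mass on $M$. For single-parameter bidders, HierNudge satisfies*
$$\mathrm{Reg}_T(\mathcal F)\le3\sum_{j\ge0}\min\big\{2^{-j}\sqrt{TH_j},\;4^{-j}T\big\}.$$

For Lipschitz policies $H_j=O(4^{dj})$, and the bound is $O(T^{d/(d+1)})$ when $d\ge2$. Note that our seller sees all bids, whereas that of Cesa-Bianchi et al. (2017) sees only the revenue and the highest bid.

## 4. Multi-Parameter Bidders

The rule of Section 3 is not an affine maximizer, and in general no payments make it truthful for multi-parameter bidders. In this section the seller only uses mechanisms in $\mathcal Y$.

### 4.1 Shrinking toward VCG

For $k=0,\dots,M$, let $\lambda_k=4\cdot2^{-k}/L$ and define
$$\mathcal M_k(y)=\frac{y+\lambda_ky_0}{1+\lambda_k}\in\mathcal Y,\qquad W_k(y)=\max_{a}\Big\{V(a)-\frac{\Gamma_y(a)}{\lambda_k}\Big\}.$$
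We take $R=W_M-U$, and write $\Delta_k(y)=W_k(y)-W_M(y)\ge0$.

**Lemma 2.** *For every profile, all $y,y'\in\mathcal Y$, and all $0\le k\le M$:*

*(a)* $0\le\mathrm{rev}(y)\le R(y)\le1$;

*(b)* $\mathrm{rev}(\mathcal M_k(y))\ge R(y)+\Delta_k(y)-4\cdot2^{-k}$;

*(c)* $R(y')-R(y)\le\Delta_k(y)+2^{k+1}L\|y-y'\|$.

The case $k=M$ says that revenue can be made $O(2^M)$-Lipschitz at a cost $O(2^{-M})$ per round. For a class with sup-norm entropy $r^{-D}$, running HierHedge on this surrogate gives $\tilde O(T^{1-1/(2\max\{2,D\})})$. Our lower bound shows that this exponent cannot be improved when $D\ge2$. However, the argument never goes below $T^{3/4}$, and it is suboptimal for every $D<2$. To treat all classes, we use all values of $k$.

### 4.2 Chaining the mechanisms

Let $e_j$ be the amount by which the sampled leaf trails the best leaf below its ancestor at depth $j$. Exponential weights loses $\frac12\sum_j\eta_je_j^2$ per round. For a Lipschitz payoff $e_j$ would be $O(4^{-j})$, but here it can be of order one.

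By Lemma 2(c), a large $e_j$ forces some $\Delta_k$ to be large. By Lemma 2(b), the seller then earns $\Delta_k$ more whenever she draws $k$. The next lemma charges each level to a single $k$, and shows that the charges to any one $k$ form a geometric series. For a sequence $(\phi_j)$, write
$$\bar\phi_k=\max\{\phi_j:\;k/2\le j\le k\}.$$

**Lemma 3.** *Let $e_0,\dots,e_{M-1}\in[0,1]$ and $\Delta_0,\dots,\Delta_M\ge0$, with $\Delta_M=0$. Suppose that $e_j\le\Delta_k+2^{k+1}4^{-j}$ for all $j,k$. Then, for any $\phi_j\ge0$,*
$$\sum_{j<M}\phi_j4^je_j^2\le16\sum_{j<M}\phi_j+44\sum_{k<M}2^k\bar\phi_k\Delta_k.$$

After the seller has collected the last sum, each level behaves as if $e_j$ were $O(2^{-j})$. This leads to a Dudley-type bound for the square root of the metric.

**Theorem 4.** *Let $\phi_j=2^{-j}\sqrt{\min\{T,H_j\}}$, and let $M\le\frac12\log_2T$ be the largest integer such that $2^M\phi_j\le\sqrt T$ for all $j<M$. For $j,k<M$ set*
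$$\eta_j=\frac{4^j\phi_j}{22\sqrt T},\qquad\pi_k=\frac{2^k\bar\phi_k}{\sqrt T},$$
*and put the remaining mass of $\pi$ on $M$. For every class $\mathcal F\subseteq\mathcal Y^{\mathcal X}$, HierNudge satisfies*
$$\mathrm{Reg}_T(\mathcal F)\le40\sqrt T\,\sum_{k=0}^M\bar\phi_k.$$

**Corollary 5.** *If we may take $H_j=A\,4^{Dj}$, then, with constants depending only on $D$,*
$$\mathrm{Reg}_T(\mathcal F)=\begin{cases}O(\sqrt{AT})&\text{if }D<1,\\ O(\sqrt{AT}\,\ln T)&\text{if }D=1,\\ O\big(A^{1/(2D)}\,T^{1-1/(2D)}\big)&\text{if }D>1.\end{cases}$$
*The regret against all fixed affine maximizers in $\mathcal Y$ is $O\big(\sqrt{(n+K)T\ln(n/\kappa)}\big)$, with an absolute constant.*

### 4.3 An efficient version for Lipschitz policies

The tree of Section 3 can be exponentially large. For Lipschitz policies it can be replaced by grids on $\mathcal Y$, with one set of weights for each cube of a nested partition of the contexts.

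**Theorem 6.** *Let $\mathcal F$ be the set of $1$-Lipschitz maps $[0,1]^d\to\mathcal Y$ for the sup norms. A variant of HierNudge has regret $O(\sqrt{KT}\ln T)$ if $d=1$, and $O(K^{1/(2d)}T^{1-1/(2d)})$ if $d\ge2$, with constants depending only on $n,\kappa,d$. For fixed $n,K,\kappa,d$, it uses $O(T^{(n+K)/d})$ arithmetic operations per round.*

### 4.4 Pricing several goods

The proofs above use only (1), the bounds $V\le1$, $U\ge0$ and $\mathrm{rev}\ge0$, and the fact that $s_y$ is affine in $y$ with $s_{y_0}=V$. They therefore apply to the following *pricing problem*.

The seller posts unit prices $y\in\mathcal Y=[0,1]^K$ for $K$ divisible goods. The buyer of round $t$ has a finite list of bundles $a\in\mathbb R_+^K$ with $\|a\|_1\le2$ and values $V(a)\in[0,1]$. The list includes the empty bundle, of value $0$. He buys a bundle maximizing $s_y(a)=V(a)-y\cdot a$, with ties broken toward larger value, and his list is then revealed. Here $y_0=0$, $U(y)=\max s_y$, and $L=2$. Theorems 4 and 6 hold with the same proofs, with $K$ in place of $n+K$.

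## 5. A Tight Bound for Every Function Class

Let $\mathcal G$ be a nonempty class of functions $\mathcal X\to[0,1]$. Let $\mathcal F(\mathcal G)$ be the set of policies $\mathcal X\to\mathcal Y$ each of whose coordinates has the form $\alpha+\beta g$, with $\alpha,\beta\in[0,1]$ and $g\in\mathcal G$ depending on the coordinate.

The sequential fat-shattering dimension is defined recursively. Every nonempty class has $\mathrm{fat}_r\ge0$. A class has $\mathrm{fat}_r\ge m+1$ if, for some $x$ and $\xi$, its subclasses $\{g(x)\le\xi\}$ and $\{g(x)\ge\xi+r\}$ both have $\mathrm{fat}_r\ge m$. We write $\mathrm{fat}_r$ for the dimension of $\mathcal G$.

**Theorem 7.** *Consider multi-parameter bidders with $n\ge2$ and $K\ge3$, or the pricing problem with $K\ge2$. Let*
$$\Psi_T=\sup_{0<r\le1}\sqrt{rT\min\{T,\;K(1+\mathrm{fat}_r)\}}.$$
*There are an absolute constant $C_1>0$ and constants $C_2,T_0$, depending only on $n$ and $\kappa$, such that for every $\mathcal G$ and all $T\ge T_0$,*
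$$C_1\,\Psi_T\,(\ln T)^{-1/2}\le\mathrm{Reg}^*_T(\mathcal F(\mathcal G))\le C_2\,\Psi_T\,(\ln T)^{3/2}.$$
*For single-parameter bidders the same holds with $\Psi_T=\sup_{0<r\le1}\sqrt{rT\min\{rT,1+\mathrm{fat}_r\}}$, and with $C_2$ also depending on $K$.*

Thus a class with $\mathrm{fat}_r\asymp r^{-D}$ admits regret $\tilde O(\sqrt T)$ exactly when $D\le1$, while for regression the threshold is $D\le2$. The functions $x\mapsto(1+\langle\omega,x\rangle)/2$, with $\omega$ and $x$ in the unit ball of an infinite-dimensional Hilbert space, have $\mathrm{fat}_r\asymp r^{-2}$. This gives the last column of Table 1. For Lipschitz policies the logarithms disappear.

**Corollary 8.** *Let $d\ge2$, let $\mathcal F$ be the class of Theorem 6, and let $T\ge\max\{K,T_0\}$. For multi-parameter bidders and for pricing, under the conditions of Theorem 7,*
$$\mathrm{Reg}^*_T(\mathcal F)=\Theta\big(K^{1/(2d)}\,T^{1-1/(2d)}\big).$$
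*For single-parameter bidders and fixed $K$, $\mathrm{Reg}^*_T(\mathcal F)=\Theta(T^{d/(d+1)})$.*

Some lower bound on the weights is needed for learning to be possible at all.

**Proposition 9.** *With two multi-parameter bidders, four outcomes, and $\kappa\le2^{-T-5}$, the minimax regret against constant policies is at least $T/16$.*

Our multi-parameter lower bound covers every randomization over deterministic mechanisms that are truthful on $\mathbb R^{\mathcal A}$. We do not know whether mechanisms that are only truthful in expectation can do better for fixed $K$. The exact logarithmic factor for $d=1$ and the rates under partial feedback also remain open.

## Appendix A. A Lemma on Nested Exponential Weights

Fix a round $t$. Let $Z_0,\dots,Z_M$ be the sampled path, and let $y=y_t(Z_M)$. Let $B_j$ be the largest value of $\Phi_t$ over the leaves below $Z_j$, and let $e_j=B_j-R_t(y)\in[0,1]$.

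**Lemma 10.** *For every leaf $z$,*
$$\sum_{t=1}^T\Phi_t(z)\le\sum_{t=1}^T\Phi_t(\mathrm{root})+\sum_{j<M}\frac{H_j}{\eta_j}.\tag{2}$$
*Moreover, in every round,*
$$\Phi_t(\mathrm{root})\le\mathbb E\Big[R_t(y)+\frac12\sum_{j<M}\eta_je_j^2\Big].\tag{3}$$

**Proof.** Let $z'$ be a child of a node $z$ at depth $j$. The update gives
$$\eta_j\sum_t\big(\Phi_t(z')-\Phi_t(z)\big)=\ln\frac{q_{T+1}(z,z')}{q_1(z,z')}\le H_j.$$
Summing along a path proves (2).

By Jensen's inequality and induction from the leaves, $\mathbb E[R_t(y)\mid Z_j]\le\Phi_t(Z_j)\le B_j$. Hence $Y=B_j-\Phi_t(Z_{j+1})$ satisfies $0\le Y\le\mathbb E[e_j\mid Z_{j+1}]$. Using $\ln u\le u-1$, and $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we get
$$\Phi_t(Z_j)=B_j+\frac1{\eta_j}\ln\mathbb E[e^{-\eta_jY}\mid Z_j]\le\mathbb E[\Phi_t(Z_{j+1})\mid Z_j]+\frac{\eta_j}2\,\mathbb E[e_j^2\mid Z_j].$$
Taking expectations and summing over $j$ proves (3). ∎

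## Appendix B. Proof of Theorem 1

Let $\lambda=8\cdot4^{-k}/L$, and call an outcome eligible if its gap is at most $\lambda$.

*Monotonicity.* Suppose that $\mathcal M_k(y)$ selects $a\in\mathcal A_i$ and that $b_i$ is raised. Gaps inside $\mathcal A_i$ do not increase, and gaps outside do not decrease. So $a$ stays eligible, and its welfare now strictly exceeds that of every eligible outcome outside $\mathcal A_i$. Bidder $i$ still wins.

*Revenue.* Let $S^{\rm in}$ and $S^{\rm out}$ be the maxima of $s_y-w_iv_i$ inside and outside $\mathcal A_i$. With $\tau_i=(S^{\rm out}-S^{\rm in})_+/w_i$, we have $u_i(y)=(b_i-\tau_i)_+$. Winning in $\mathcal M_k(y)$ requires $S^{\rm in}+w_ib_i\ge S^{\rm out}-\lambda$, so the critical bid is at least $\tau_i-\lambda/\kappa$. The utility of bidder $i$ is therefore at most $u_i(y)+\lambda/\kappa$. Put $\Delta_k=\widetilde W_k(y)-\widetilde W_M(y)\ge0$. Then the revenue of $\mathcal M_k(y)$ is at least
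$$R(y)+\Delta_k-1.6\cdot4^{-k}.\tag{4}$$

*Regret.* Assume $M\ge1$, since otherwise the bound exceeds $T$. As $\eta_{j+1}\ge2\eta_j$, we have $\sum_{j<M}\pi_j\le1$.

Let $1\le j<M$, and let $y'$ be the action of a leaf below $Z_j$. By (1) and (T1), any outcome eligible for $\mathcal M_M(y')$ has $\Gamma_y(a)\le(8\cdot4^{-M}+4\cdot4^{-j})/L$, so it is eligible for $\mathcal M_j(y)$. Also $|U(y)-U(y')|\le4^{-j}$. Hence $e_j^2\le e_j\le\Delta_j+4^{-j}$, and this is trivially true for $j=0$ too. By (3) and (4), $\Phi_t(\mathrm{root})$ exceeds the expected revenue by at most $1.3\sum_{j<M}\eta_j4^{-j}+1.6\cdot4^{-M}$.

For the leaf $z$ in (T2), the outcome selected by $f(x_t)$ is eligible for $\mathcal M_M(y_t(z))$. So $\mathrm{rev}_t(f(x_t))\le\Phi_t(z)+4^{-M}$. With (2),
$$\mathrm{Reg}_T(\mathcal F)\le2.3\sum_{j<M}2^{-j}\sqrt{TH_j}+2.6\cdot4^{-M}T.$$
The minimum in the statement is attained by its first argument for $j<M$, and by its second for $j=M$. ∎

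## Appendix C. Proofs from Section 4

**Proof of Lemma 2.** (a) The outcome selected by $y$ has zero gap, so its welfare is at most $W_M(y)$. Also $W_M\le1$ and $U\ge0$.

(b) The score of $\mathcal M_k(y)$ is $(s_y+\lambda_kV)/(1+\lambda_k)$. Its outcome therefore attains the maximum that defines $W_k(y)$, and has welfare at least $W_k(y)$. Since $\|\mathcal M_k(y)-y\|\le\lambda_k$, (1) gives $U(\mathcal M_k(y))\le U(y)+4\cdot2^{-k}$.

(c) By (1), $W_k$ is Lipschitz with constant $4/\lambda_k=2^kL$. Hence
$$R(y')\le W_k(y')-U(y')\le W_k(y)-U(y)+(2^k+1)L\|y-y'\|.\qquad∎$$

**Proof of Lemma 3.** A level with $e_j\le4\cdot2^{-j}$ contributes at most $16\phi_j$. For any other level, let $k=k(j)$ be the integer with
$$2^{k+2}<4^je_j\le2^{k+3}.$$
Then $k\ge j$, and $e_j\le1$ gives $k\le2j$. So $\phi_j\le\bar\phi_k$. The hypothesis at index $M$ gives $4^je_j\le2^{M+1}$, so $k<M$. The hypothesis at index $k$ gives $\Delta_k\ge2^{k+1}4^{-j}$.

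Now fix $k$, and let $j_0$ be the smallest level with $k(j_0)=k$, if there is one. Then
$$\sum_{j:\,k(j)=k}4^je_j^2\le2^{2k+6}\sum_{j\ge j_0}4^{-j}=\frac{128}3\,2^k\cdot2^{k+1}4^{-j_0}\le44\cdot2^k\Delta_k.$$
Multiply by $\bar\phi_k$ and sum over $k$. ∎

**Proof of Theorem 4.** Since $\phi_0\ge1$, we have $2^M\le\sqrt T$. By maximality of $M$,
$$2^{-M}T\le2\sqrt T\max_{j\le M}\phi_j.\tag{5}$$
This settles the case $M=0$, so let $M\ge1$. The definition of $M$ gives $\sum_{k<M}\pi_k\le1$. For $j<M$ it also gives $H_j<T$, so that $H_j/\eta_j=22\sqrt T\phi_j$.

By Lemma 2(c) and (T1), the numbers $e_j$ and $\Delta_k(y)$ satisfy the hypothesis of Lemma 3. (For $j=0$ it holds because $e_0\le1$.) Hence
$$\frac12\sum_{j<M}\eta_je_j^2\le\frac1{\sqrt T}\sum_{j<M}\phi_j+\sum_{k<M}\pi_k\Delta_k(y).$$
By Lemma 2(b), the expected revenue given the sampled leaf is at least
$$R(y)+\sum_{k<M}\pi_k\Delta_k(y)-\frac4{\sqrt T}\sum_{k<M}\bar\phi_k-4\cdot2^{-M}.$$
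When we substitute into (3), the terms $\pi_k\Delta_k$ cancel:
$$\Phi_t(\mathrm{root})\le\mathbb E[\text{revenue in round }t]+\frac5{\sqrt T}\sum_{k<M}\bar\phi_k+4\cdot2^{-M}.$$
For the leaf $z$ in (T2), parts (a) and (c) of Lemma 2 with $k=M$ give $\mathrm{rev}_t(f(x_t))\le\Phi_t(z)+2\cdot2^{-M}$. With (2),
$$\mathrm{Reg}_T(\mathcal F)\le27\sqrt T\sum_{k<M}\bar\phi_k+6\cdot2^{-M}T,$$
and (5) completes the proof. ∎

**Proof of Corollary 5.** We have $\phi_j=\min\{2^{-j}\sqrt T,\;2^{(D-1)j}\sqrt A\}$. If $D\le1$, then $\bar\phi_k\le2^{-(1-D)k/2}\sqrt A$, which gives the first two cases.

If $D>1$, the $\phi_j$ grow geometrically for $j<M$, so $\sum_{k\le M}\bar\phi_k=O(\max_j\phi_j)$. Bounding the minimum by the geometric mean with weights $1-1/D$ and $1/D$ gives $\phi_j\le A^{1/(2D)}T^{1/2-1/(2D)}$.

For constant policies, a grid on $\mathcal Y$ allows $H_j=(n+K)(j+1)\ln(16L)$. Then $\bar\phi_k\le2^{-k/2}\sqrt{H_k}$, which is summable. ∎

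**Proof of Theorem 6.** For $j=1,\dots,M$, let $\mathcal Y_j$ be a regular grid that covers $\mathcal Y$ within $r_j/2$ and has spacing of order $r_j$. Let $\mathcal P_j$ be the partition of $[0,1]^d$ into cubes of side $4^{-j}/\lceil4L\rceil\le r_j$. These partitions are nested.

The nodes at depth $j$ are the points of $\mathcal Y_j$. The children of the root are all of $\mathcal Y_1$. The children of $y\in\mathcal Y_j$ are the points of $\mathcal Y_{j+1}$ within $r_j+r_{j+1}$ of $y$. So each node has at most $N$ children, where $\ln N=O((n+K)\ln L)$. A node at depth $j$ keeps a separate distribution for each cube of $\mathcal P_{j+1}$. In round $t$ it uses and updates only the one whose cube contains $x_t$.

The leaves reachable from a node at depth $j\ge1$ lie within $5r_j/3$ of it, so (T1) holds. Inequality (3) concerns a single round, and it follows by unfolding the graph into a tree.

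Fix $f\in\mathcal F$. For $I\in\mathcal P_j$, let $y_I\in\mathcal Y_j$ be nearest to the value of $f$ at the center of $I$. Then $\|y_I-f(x)\|\le r_j$ on $I$. If $I\in\mathcal P_{j+1}$ lies in $I'\in\mathcal P_j$, then $y_I$ is a child of $y_{I'}$ (of the root, if $j=0$). As in Lemma 10,
$$\sum_{t:\,x_t\in I}\big(\Phi_t(y_I)-\Phi_t(y_{I'})\big)\le\frac{\ln N}{\eta_j}.$$
Sum over cubes and levels. This proves (2) and (T2) for the time-varying leaf $y_I$, where $x_t\in I\in\mathcal P_M$, provided that $H_j\ge|\mathcal P_{j+1}|\ln N$. So we may take $H_j=A4^{dj}$ with $A=O(K)$, and the proofs of Theorem 4 and Corollary 5 give the regret bound.

A round takes $O(|\mathcal Y_M|)=O(4^{M(n+K)})$ operations. If $M\ge1$, then $H_{M-1}<T$ gives $4^M\le4T^{1/d}$. ∎

## Appendix D. The Lower Bound Construction

Since revenue is discontinuous, we need shattering at nearly exact values. We use a gapped dimension in the spirit of Jia et al. (2025).

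Let $T\ge32$ and $\delta=T^{-2}$. Write $\bar g=\delta\lfloor g/\delta\rfloor$ and $\bar{\mathcal G}=\{\bar g:g\in\mathcal G\}$. For $\mathcal H\subseteq\bar{\mathcal G}$, let $\mathcal H_{x,\xi}=\{h\in\mathcal H:h(x)=\xi\}$. The empty class has $\dim_r=-1$, and every other class has $\dim_r\ge0$. We declare $\dim_r(\mathcal H)\ge m+1$ if there are $x$ and $\xi^+\ge\xi^-+r$ such that both classes $\mathcal H_{x,\xi^\pm}$ have $\dim_r\ge m$. We write $\dim_r$ for $\dim_r(\bar{\mathcal G})$.

**Lemma 11.** *(a) $\dim_r\le\mathrm{fat}_{r-\delta}$ for $r>\delta$.*

*(b) $\mathcal N_T(\mathcal G,r')\ge2^{\min\{T,\mathrm{fat}_r\}}$ for $r'<r/2$.*

*(c) $\mathcal N_T(\mathcal G,r+\delta)\le T^{4\min\{T,\dim_r\}}$.*

**Proof.** Part (a) follows from $\bar g\le g<\bar g+\delta$.

For (b), unfold the definition of $\mathrm{fat}_r$ into a binary tree. Two branches share their contexts up to and including the node where they split, and their functions differ there by at least $r$. So they need different experts.

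For (c), we adapt the construction of Ben-David et al. (2009). If $\dim_r\ge T$, take all $(T^2+1)^T$ sequences of rounded values. Otherwise, an expert is specified by a list of at most $\dim_r$ pairs (round, value), and there are at most $T^{4\dim_r}$ such lists. The expert starts from $\mathcal H=\bar{\mathcal G}$. In a listed round, it predicts the listed value $\xi$ and replaces $\mathcal H$ by $\mathcal H_{x_t,\xi}$. In other rounds it predicts a default value, namely one that maximizes $\dim_r(\mathcal H_{x_t,\xi})$.

Given $g$, list $(t,\bar g(x_t))$ whenever the default differs from $\bar g(x_t)$ by at least $r$. Each listed round lowers $\dim_r(\mathcal H)$, because two values that are $r$ apart cannot both preserve it. Since $\bar g$ stays in $\mathcal H$, at most $\dim_r$ rounds are listed. ∎

We use Roberts' theorem in the following form (Roberts, 1979; Lavi et al., 2009). *Let $\mathcal B$ be a finite set with at least three elements. Suppose that a deterministic mechanism makes honest bidding dominant on $\mathbb R^{\mathcal B}$, and that its outcome rule is onto $\mathcal B$. Then there are weights $w_i\ge0$, not all zero, and $c\in\mathbb R^{\mathcal B}$ such that the outcome always maximizes $\sum_iw_iv_i-c$.*

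Let $K'=K-2$ for multi-parameter bidders, $K'=K-1$ for pricing, and $K'=1$ for single-parameter bidders.

**Lemma 12.** *In any setting of Theorem 7, let $r\ge1/(2T)$ and let $m$ be an integer with $1\le m\le\min\{T,K'\dim_r\}$. For single-parameter bidders, assume also $m\le rT$. Then*
$$\mathrm{Reg}^*_T(\mathcal F(\mathcal G))\ge\frac{\sqrt{rTm}}{160}-\frac2T.$$

**Proof.** We draw a random sequence independently of the seller and bound the expected regret. We treat multi-parameter bidders first. All values that are not specified are zero.

*The comparator.* Name the outcomes $a_0,\dots,a_{K-1}$. The comparator has $w_1=1/2$, all other weights equal to $1$, and reserves
$$c(a_0)=0,\qquad c(a_1)=\tfrac14,\qquad c(a_i)=\tfrac18\big(1-\delta+g_i(x)\big)\quad(i\ge2),$$
for functions $g_i\in\mathcal G$ chosen at the end.

There are $m$ blocks of $\ell=\lfloor T/m\rfloor$ rounds, followed by rounds with zero valuations. Each block is assigned to an outcome $a_i$ with $i\ge2$, with at most $\dim_r$ blocks per outcome. We maintain classes $\mathcal H_i\subseteq\bar{\mathcal G}$ whose dimension is at least the number of remaining blocks of $a_i$.

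At the start of a block of $a_i$, take $x,\xi^-,\xi^+$ from the definition of the dimension. The context is $x$ throughout the block. At its end we choose a sign and restrict $\mathcal H_i$ to the value $\xi^\pm$ at $x$. After the last block we choose $g_i$ with $\bar g_i\in\mathcal H_i$.

Fix a block. Let $p^\pm=(1+\xi^\pm)/8\in[1/8,1/4]$ and $\theta=p^+-p^-$, so that $\theta\ge r/8\ge2\delta$. During the block the comparator has $c(a_i)\in[p^\pm-\delta,\,p^\pm]$, according to the chosen sign. We show that, given the past, the expected regret in the block is at least
$$\sqrt{\theta\ell}/40-2\delta\ell.\tag{6}$$
Since $\ell\ge T/(2m)$, summing (6) over the blocks proves the lemma.

*Long blocks: $\theta\ell\ge1/16$.* Independently in each round, bidder 2 values $a_i$ at $p^-$ with probability $\nu=\theta/p^+\in[4\theta,1/2]$, and at $p^+$ otherwise. If a truthful mechanism serves the low type, it charges each type at most $p^-$. If not, it earns at most $(1-\nu)p^+=p^-$ in expectation.

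Let $J$ be the number of low rounds. Up to an error $\delta\ell$, the sign $-$ earns $\ell p^-$ and the sign $+$ earns at least $p^+(\ell-J)=\ell p^-+p^+(\ell\nu-J)$. We choose $+$ exactly when $J<\ell\nu$. The expected regret is then at least $\frac12p^+\mathbb E|J-\ell\nu|-\delta\ell$.

The variance of $J$ is $\sigma^2\ge2\theta\ell\ge1/8$, and its fourth central moment is at most $3\sigma^4+\sigma^2\le11\sigma^4$. Hölder's inequality gives $\mathbb E|J-\ell\nu|\ge\sigma/\sqrt{11}$, and (6) follows.

*Short blocks: $\theta\ell<1/16$.* Let $\zeta=\sqrt{\theta\ell}/4$, so that $\theta\le\zeta<1/16$. Let $b^-=p^-$, $b^+=p^+-\delta$, and $\theta'=b^+-b^-\in[\theta/2,\theta]$. We use two *anchors* $Q_1,Q_2$ and two *probes* $P^\pm$.

|  | Bidder 1 | Bidder 2 | Efficient outcome |
|---|---|---|---|
| $Q_1$ | $v_1(a_1)=1/2$ |  | $a_1$ |
| $Q_2$ |  | $v_2(a_1)=1/4$ | $a_1$ |
| $P^+$ | $v_1(a_0)=2b^++2\zeta$ | $v_2(a_i)=2b^++\zeta$ | $a_0$ |
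| $P^-$ | $v_1(a_0)=2b^--2\zeta$ | $v_2(a_i)=2b^--\zeta$ | $a_i$ |

Until a probe has appeared, each round presents each probe with probability $1/(4\ell)$, and a uniformly random anchor otherwise. After the probe, valuations are zero. The sign of the block is that of its probe, or $-$ if there is none.

Call $\max V$ minus the revenue the *shortfall* of a mechanism. It is nonnegative for every truthful mechanism. At an anchor, the comparator scores $a_1$ and $a_0$ equally, so its shortfall is zero. At the probe, it scores the efficient outcome between $0$ and $\delta$ above the competing one, so its shortfall is at most $2\delta$.

**Claim.** *Every truthful mechanism has shortfall at least $\zeta$ at some probe, or at least $\theta/(16\zeta)$ at some anchor.*

An inefficient outcome costs at least $\zeta$ at a probe and at least $1/4$ at an anchor. So suppose that the mechanism is efficient at all four profiles, and fix the bids of bidders $3,\dots,n$ at zero.

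Take a minimal set $\mathcal B\supseteq\{a_0,a_1,a_i\}$ such that bids supported on $\mathcal B$ lead to outcomes in $\mathcal B$. The set of outcomes reached by such bids has the same two properties, so it equals $\mathcal B$. Roberts' theorem therefore provides weights $w_1,w_2$ and reserves $c$ for this restricted mechanism. Efficiency at the probes gives
$$w_1(2b^++2\zeta)-c(a_0)\ge w_2(2b^++\zeta)-c(a_i),$$
$$w_2(2b^--\zeta)-c(a_i)\ge w_1(2b^--2\zeta)-c(a_0).$$
Adding these, $w_1(\theta'+2\zeta)\ge w_2(\theta'+\zeta)$. In particular $w_1>0$.

At $Q_2$, a weighted bid of $w_2/4$ makes $a_1$ a maximizer. So bidder 1 alone obtains $a_1$ with any bid above $w_2/(4w_1)$, and pays at most that bid. By truthfulness, his payment at $Q_1$ is at most
$$\frac{w_2}{4w_1}\le\frac12-\frac{\theta'}{4(\theta'+\zeta)}\le\frac12-\frac{\theta}{16\zeta}.$$
The other bidders pay at most zero, which proves the claim.

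Each round is reached without an earlier probe with probability at least $1/2$. In such a round each anchor has probability at least $1/4$. The expected shortfall of the seller in that round is thus at least
$$\min\Big\{\frac{\zeta}{4\ell},\;\frac{\theta}{64\zeta}\Big\}=\frac1{16}\sqrt{\theta/\ell}.$$
Summing over the block gives $\sqrt{\theta\ell}/32$, which proves (6).

*Single-parameter bidders.* Here $m\le rT$ gives $\theta\ell\ge1/16$, so all blocks are long. Use bidder 1 in those blocks. The comparator has unit weights and reserve $(1-\delta+g(x))/8$ on $\mathcal A_1$, and reserve $0$ elsewhere.

*Pricing.* The comparator prices good 1 at $1/4$, and good $i\ge2$ at $(1-\delta+g_i(x))/8$. In a long block, the buyer wants one unit of good $i$, with the values used above.

In a short block there is a single anchor, in which the buyer values one unit of good 1 at $1/4$. At $P^\pm$, he values one unit of good $i$ at $b^\pm$, and he values $4(b^\pm\pm\zeta)$ units of good 1 at $b^\pm\pm\zeta$. The shortfall of the comparator is at most $\delta$.

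Suppose that prices $y$ are efficient at these three profiles. Then $y_1=(1-h)/4$ for some $h\ge0$, and
$$h(b^++\zeta)\ge b^+-y_i,\qquad b^--y_i\ge h(b^--\zeta).$$
Adding these gives $h\ge\theta'/(\theta'+2\zeta)$. The shortfall at the anchor is therefore $h/4\ge\theta/(24\zeta)$. The anchor has probability at least $1/2$, so (6) follows as before. ∎

## Appendix E. Proofs from Section 5

**Proof of Theorem 7.** *Upper bounds.* Cover $\alpha$, $\beta$ and $g$ within $\rho/3$ in each coordinate, and clip to $\mathcal Y$. For $\rho\le1$, this gives
$$\ln\mathcal N_T(\mathcal F(\mathcal G),\rho)\le(n+K)\big(\ln\mathcal N_T(\mathcal G,\rho/3)+2\ln(3/\rho)\big).$$
Take $H_j=1+\ln\mathcal N_T(\mathcal F(\mathcal G),r_{j+1})$. Let $4^j\le T$ and $r=r_{j+1}/12=4^{-j}/(192L)$. If $T\ge192L$, then $\delta\le r$, and parts (a) and (c) of Lemma 11 give
$$\ln\mathcal N_T(\mathcal G,4r)\le4\dim_{2r}\ln T\le4\,\mathrm{fat}_r\ln T.$$
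Hence $H_j=O\big((n+K)(1+\mathrm{fat}_r)\ln T\big)$.

In Theorem 4, each of the $O(\ln T)$ terms $\sqrt T\bar\phi_k$ is then $O(\Psi_T\sqrt{\ln T})$. The same holds for the terms of Theorem 1 with $4^j\le T$, and its remaining terms sum to at most $2$.

*Lower bounds.* The class $\mathcal F(\mathcal G)$ contains all constant policies. Lemma 12, applied with $r=1$ to the class of the two constants $0$ and $1$, gives regret $\Omega\big(\sqrt{T\min\{T,K'\}}\big)$. Since $K'\ge K/3$ outside the single-parameter model, this accounts for all terms of $\Psi_T$ with $\mathrm{fat}_r=0$ or $r<4/T$. It also absorbs the term $-2/T$ in Lemma 12.

For any other $r$, we have $r/4+\delta<r/2$. Parts (b) and (c) of Lemma 11 give
$$\dim_{r/4}\ge\frac{\min\{T,\mathrm{fat}_r\}}{4\log_2T}>0.$$
Apply Lemma 12 at scale $r/4$ with $m=\min\{T,K'\dim_{r/4}\}$. For single-parameter bidders, take $m=\min\{\lfloor rT/4\rfloor,\dim_{r/4}\}$ instead. The resulting bound is at least an absolute constant times the term of $\Psi_T$ at $r$, divided by $\sqrt{\ln T}$. ∎

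**Proof of Corollary 8.** The upper bounds are Theorems 6 and 1. For the lower bounds, note that $\mathcal F=\mathcal F(\mathcal G)$, where $\mathcal G$ is the class of $1$-Lipschitz functions $[0,1]^d\to[0,1]$.

For $1\le m'\le T$, the cube contains $m'$ points at mutual distance at least $m'^{-1/d}$. Round this distance down to a multiple $r$ of $\delta$, so that $r\ge m'^{-1/d}/2$. Every labeling of the points by $\{0,r\}$ extends to a member of $\mathcal G$, so $\dim_r\ge m'$.

Apply Lemma 12 with $m=T$ and $m'=\lceil T/K'\rceil\le6T/K$. For single-parameter bidders, take $m=m'=\lfloor(T/2)^{d/(d+1)}\rfloor$, which satisfies $m\le rT$. ∎

**Proof of Proposition 9.** An outcome $(o_1,o_2)\in\{0,1\}^2$ is worth $b_io_i$ to bidder $i$. The adversary maintains an interval, initially $[0,1/16]$. In each round, $b_1$ is its midpoint and $b_2$ is uniform on $\{1/4,1/2\}$. The lower half of the interval is kept if $b_2=1/2$, and the upper half otherwise. A truthful mechanism earns at most $1/16$ from bidder 1, and at most $1/4$ in expectation from bidder 2.

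Let $\tau$ be the midpoint of the final interval. Then $b_1\ge\tau+\kappa$ in rounds with $b_2=1/2$, and $b_1\le\tau-\kappa$ in the others. Take weights $(1,\kappa)$ and reserves
$$c(0,0)=0,\qquad c(0,1)=\kappa/4,\qquad c(1,0)=\tau,\qquad c(1,1)=\tau+\kappa/2.$$
In every round, the best score is attained both by an outcome that serves bidder 2 and by one that does not. So bidder 2 pays his whole value, which is $3/8$ on average. The expected regret is at least $(3/8-5/16)T=T/16$. ∎
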